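\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}

\newcommand{\PARIS}{\texttt{PARIS}}
\newcommand{\PPG}{\texttt{PPG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\bar{\tau}}
\newcommand{\slo}{\underline{\sigma}}
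\newcommand{\shi}{\bar{\sigma}}

\title{Exact online smoothing on a fixed budget with spliced \PARIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle smoothers such as the particle-based, rapid incremental smoother (\PARIS) estimate additive functionals in state-space models in one pass over the data, with work and memory per observation that do not grow with time. With $t$ observations and $N$ particles their bias is of order $t/N$. Methods that make the bias exponentially small or zero, such as Parisian particle Gibbs and coupled particle filters, sweep over the record repeatedly or have unbounded running time.
We prove that, under strong mixing, the bias can be removed while keeping the online properties. Our algorithm, spliced \PARIS, uses each observation once, and its work and memory per step are $O(N)$ on every run. At time $t$ it declines to answer with probability $O(t\rme^{-cN})$. Given that it answers, its estimate is \emph{exactly} unbiased, with variance $O(t/N)$ up to horizons exponential in $N$. Given that it has a particle left, the path of its first particle is an exact draw from the joint-smoothing distribution.
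A variant that always answers has bias $O(t\rme^{-cN})$ and variance $O(t/N)$ at every horizon. Uniformly in time, its $N$ particles are within $O(\rme^{-cN})$ in total variation of $N$ independent draws from the filter. We prove lower bounds of the same form for all algorithms, online or not, so the smallest bias attainable with a budget $N$ per observation is $t\rme^{-\Theta(N)}$.
\end{abstract}

\section{Introduction}

\emph{Particle filters} are the standard tool for inference in nonlinear \emph{hidden Markov models} (HMMs) when the data arrive as a stream. They summarise the past by $N$ random states, update this summary when an observation arrives, and then discard the observation. The cost of a step is known in advance and does not depend on how much has been observed. Backward sampling extends these properties to the smoothing of additive functionals
\begin{equation}\label{eq:add}
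h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}),
\end{equation}
whose posterior expectations include the score and the sufficient statistics of the EM algorithm. The \PARIS\ algorithm of \citet{OW17} does this at a cost linear in $N$, with variance of order $t/N$ under strong mixing.

All these estimators are biased. The bias is of order $1/N$ for the filter and $t/N$ for additive functionals \citep{DM04,DDS10,DLC13}. Averaging independent runs does not reduce it. It dominates the error once $t\gg N$, and it moves the limit points of gradient-based learning.

\citet{CMO22,CJLMO23} asked how small the bias can be made for a given computational budget without inflating the variance. Their \emph{Parisian particle Gibbs} (\PPG) sampler iterates a conditional version of \PARIS, and its bias decays geometrically in the number of iterations. The price is that the method is no longer online: every iteration reads the whole record, and a whole trajectory must be stored. \citet{CJLMO23} leave open how the online features of \PARIS\ can be combined with their approach. Exact methods, reviewed in Section~\ref{sec:earlier}, pay the further price of an unbounded running time.

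In this paper we show that neither price has to be paid. Under strong mixing we construct a recursion, \emph{spliced} \PARIS, that uses each observation once and whose work and memory per step are at most a constant times $N$ on every run. The constant is polynomial in the mixing constants. We prove the following.
\begin{itemize}[leftmargin=*]
\item \emph{Zero bias} (Theorem~\ref{thm:main}). At time $t$ the algorithm declines to answer with probability $O(t\rme^{-cN})$. Given that it answers, its estimate is exactly unbiased, for all $N$ and $t$. Its variance is $O(t/N)$ as soon as $N\gtrsim\log t$. It also maintains an exact draw from the joint-smoothing distribution.
\item \emph{All horizons} (Theorem~\ref{thm:uniform}). A variant that always answers has bias $O(t\rme^{-cN})$ and variance $O(t/N)$. Its $N$ particles are jointly within $O(\rme^{-cN})$ of independent draws from the filter, uniformly in $t$.
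\item \emph{Optimality} (Theorem~\ref{thm:lower}). An algorithm that evaluates each likelihood at no more than $N$ points and always answers has worst-case bias at least $t\rme^{-CN}$. If it may decline to answer, it still needs $N\gtrsim\log t$ to sample exactly. This holds even with unlimited memory and any number of passes.
\end{itemize}

The main idea is a substitute for resampling. We keep the particles in an ordered list in which each path is an exact draw \emph{given the current positions of the particles before it}. A splicing move turns an exact path into a second exact path that is independent of the end point of the first. One parent can therefore supply many entries, and the list grows fast enough to be cut back to a fixed length at every step. Cutting a list does not affect its exactness.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:algo} discusses earlier work, defines the algorithm and states the three main results. Section~\ref{sec:learning} applies them to score ascent. The proofs are in the appendix.

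\paragraph{Notation.}
We write $\iv{r}{t}=\{r,\dots,t\}$, $x_{r:t}=(x_r,\dots,x_t)$, $\xi^{1:i}=(\xi^1,\dots,\xi^i)$ and $\mu f=\int f\,\rmd\mu$. We set $\osc(f)=\sup f-\inf f$ and $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$. In formal statements and proofs, $C$ is a universal constant whose value may change.

\section{Background}\label{sec:background}

\subsection{Hidden Markov models}

The hidden chain takes values in standard Borel spaces $\mathsf X_s$, each equipped with a probability measure $\lambda_s$ from which we can sample. The initial law is $\lambda_0$, and the transition from time $s$ has density $m_s(x,\cdot)$ with respect to $\lambda_{s+1}$. The observations are fixed, and $g_s(x)$ denotes the likelihood of the observation at time $s$.

\begin{assumption}[strong mixing]
There are known positive constants $\slo,\shi,\tlo,\thi$ such that, for all $s$,
\[
\slo\le m_s\le\shi,\qquad 0\le g_s\le\thi,\qquad \lambda_sg_s\ge\tlo .
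\]
Moreover $|\tilde h_s|\le H$ for all $s$.
\end{assumption}

This is the assumption of \citet{CJLMO23}, taken uniformly in time and with a weaker lower bound on $g_s$. (If their reference measure cannot be sampled, take for $\lambda_{s+1}$ the transition law from any fixed state.) Decreasing $\slo$ if necessary, we suppose that $\slo\le\shi/2$, and we put
\[
\eps=\frac{\slo}{\shi},\qquad \rho=\frac{\thi\shi}{\tlo\,\slo},\qquad q_s=\frac{m_s}{\shi}\in[\eps,1],\qquad \nu_s(\rmd x)=\frac{g_s(x)\lambda_s(\rmd x)}{\lambda_sg_s}.
\]
For $r\le t$, the smoothing distribution of the model \emph{restarted} at time $r$ is
\[
\pi_{r,t}(\rmd x_{r:t})\propto\prod_{s=r}^{t}\nu_s(\rmd x_s)\prod_{s=r}^{t-1}q_s(x_s,x_{s+1}).
\]
The \emph{joint-smoothing distribution} is $\eta_{0:t}=\pi_{0,t}$, and its last marginal $\eta_t$ is the \emph{filter}. The convention of \citet{CJLMO23}, which omits the last observation, is the case of a constant $g_t$.

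\subsection{Backward smoothing and the \PARIS\ algorithm}

Let $b_t(x)$ be the conditional expectation of $h_t$ under $\eta_{0:t}$ given $x_t=x$. Then $\eta_{0:t}h_t=\eta_tb_t$, $b_0=0$, and
\begin{equation}\label{eq:b}
b_t(x')=\frac{\int\eta_{t-1}(\rmd x)\,q_{t-1}(x,x')\{b_{t-1}(x)+\tilde h_{t-1}(x,x')\}}{\int\eta_{t-1}(\rmd x)\,q_{t-1}(x,x')}.
\end{equation}
\PARIS\ attaches to each particle $\xi_t^i$ of a particle filter an estimate $\beta_t^i$ of $b_t(\xi_t^i)$. It approximates \eqref{eq:b} by an average over two or more particles of the previous generation, chosen by the accept--reject method of \citet{DGMO11}. There are two sources of bias: the particles do not have law $\eta_t$, and the backward draws come from a self-normalised empirical measure. We shall remove both.

\section{Spliced \PARIS}\label{sec:algo}

\subsection{Debiasing and perfect sampling methods}\label{sec:earlier}

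The bounds for \PPG\ require $N$ to be at least of order $t$. \citet{KLSV23} showed that particle Gibbs with backward sampling, with a large fixed number of particles, is within $O(t\rme^{-ck})$ of $\eta_{0:t}$ after $k$ sweeps. Exponentially small bias is thus available in batch mode. Applying this on a sliding window, one needs both the window and the number of sweeps to be of order $N$ to reach an error $\rme^{-N}$, so each output costs order $N^2$.

Unbiased smoothers are obtained by coupling particle MCMC chains \citep{JLS20,MDDJ19,LSV20}, at expected cost $O(t\log t)$ in \citet{KLSV23}. \citet{LDL14} sample exactly from $\eta_{0:t}$ in expected time $O(t^2)$. These are batch methods. \citet{JLY22} debias a particle filter by randomising its size, which is then unbounded. Imposing a deterministic budget on these methods in general brings a bias back. Without assuming forgetting, \citet{GCR26} reach a total variation error $\delta$ with order $t\log(t/\delta)$ particles and an outer rejection step. They also show that myopic particle methods need order $\log t/\log\log t$ particles.

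Our construction uses several earlier ideas. Samplers that are exact given that they finish within a budget are the \emph{interruptible} algorithms of \citet{F98}. Reusing a sample that remains exact given what has been revealed is the principle of the randomness recycler \citep{FH00} and of dynamic sampling \citep{FVY19}; both may revisit any part of the model. Splicing is a form of Nummelin splitting with retrospective regeneration \citep{N78,MTY95}. The geometric families that it produces resemble those of linear-fractional branching processes \citep{S13}, and its effect is a form of sample amplification \citep{AGSV20}. Our segment sampler adds a Fill-type acceptance step to the embedded HMM of \citet{NBR03}. The use of a particle's own ancestor as a backward draw appears in \citet{DC23}.

\subsection{The spliced \PARIS\ algorithm}

A \emph{list} at time $t$ is a sequence $\chi^1,\dots,\chi^L$ of random paths indexed by $\iv0t$. Its length $L$ is random and may be zero or infinite. We write $\xi^i$ for the end point of $\chi^i$, and set $\xi^i=\dagger$ for $i>L$.

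\begin{definition}
A list at time $t$ is \emph{exact} if, for every $i\ge1$, the conditional law of $\chi^i$ given $\{L\ge i\}$ and $\xi^{1:i-1}$ is $\eta_{0:t}$.
\end{definition}

The paths of an exact list may share most of their states, and $L$ may depend on them. Truncation at a deterministic length preserves exactness. If $L=\infty$ almost surely, the end points are independent with law $\eta_t$.

The algorithm builds, at each time $t$, an exact list $\chi_t^{1:L_t}$ with $L_t\le3N$ and end points $\xi_t^i$. It uses two integers that depend on neither $N$ nor $t$:
\[
\ell=\lceil\eps^{-1}\log(24/\eps)\rceil\ge8,\qquad K=\lceil\ell\eps^{-2}\rceil+1 .
\]

\paragraph{The reserve.}
We first need exact draws from the short restarted models $\pi_{r,t}$, for $r\in\iv{(t-\ell+1)\vee0}{t}$. Algorithm~\ref{alg:segment} makes one attempt at such a \emph{segment}. The forward--backward recursions for a $K$-state chain carry it out in $O(\ell K^2)$ operations.

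\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{independent $\zeta_s^i\sim\nu_s$, for $s\in\iv rt$ and $i\in\iv1K$}
for $I=(I_r,\dots,I_t)$, write $\zeta^I=(\zeta_r^{I_r},\dots,\zeta_t^{I_t})$ and $w(I)=\prod_{s=r}^{t-1}q_s(\zeta_s^{I_s},\zeta_{s+1}^{I_{s+1}})$\;
draw $I$ with probability $w(I)/W$, where $W=\sum_Jw(J)$\;
compute the sum $W_{-I}$ of $w(J)$ over all $J$ with $J_s\ne I_s$ for every $s$\;
with probability $W/(\rme W_{-I})$ return $\zeta^I$; otherwise return nothing\;
\caption{One attempt at a segment from $\pi_{r,t}$}\label{alg:segment}
\end{algorithm}

We make $22N$ attempts for each pair $(r,t)$. Their inputs are prepared as the observations arrive. At time $s$, separately for each such pair with $r\le s\le t$, we draw $\lceil44NK\thi/\tlo\rceil$ points from $\lambda_s$, accept each with probability $g_s/\thi$, and keep the first $22NK$ accepted points as a \emph{stock} until time $t$. This is the only use made of $g_s$.

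The \emph{reserve at time $t$} is \emph{full} if, for each $r$, all the stocks of $(r,t)$ are complete and at least $4N$ attempts succeed. It then consists of the first $4N$ segments obtained for each $r$.

\paragraph{The list.}
The list at time $t$ is built from the first $N$ entries of the list at time $t-\ell$, as in Algorithm~\ref{alg:list}. Each parent is joined to a segment by an accept--reject step. The joined path is then spliced repeatedly (Algorithm~\ref{alg:splice}) until a splice fails, and every version is listed. There are at most $N$ joins and $3N$ splices, so a full reserve never runs out.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a path $x_{0:t}$, with $t\ge\ell$}
\For{$r=t,t-1,\dots,t-\ell+1$}{
take an unused segment $z_{r:t}\sim\pi_{r,t}$ from the reserve\;
with probability $\eps\,q_{r-1}(x_{r-1},z_r)/q_{r-1}(x_{r-1},x_r)$, return $(x_{0:r-1},z_{r:t})$\;
}
return $\dagger$\;
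\caption{$\mathsf{Splice}$}\label{alg:splice}
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
if the reserve at time $t$ is not full, return the empty list\;
if $t<\ell$, return the first $3N$ segments from $\pi_{0,t}$\;
\For{$i=1,\dots,L_{t-\ell}\wedge N$}{
take an unused segment $z\sim\pi_{t-\ell+1,t}$ from the reserve\;
with probability $q_{t-\ell}(\xi_{t-\ell}^i,z_{t-\ell+1})$ set $x\gets(\chi_{t-\ell}^i,z)$; otherwise set $x\gets\dagger$\;
\While{$x\ne\dagger$}{
append $x$ to the new list; if it now has $3N$ entries, return it\;
set $x\gets\mathsf{Splice}(x)$\;
}
}
return the new list\;
\caption{The list at time $t$}\label{alg:list}
\end{algorithm}

These two algorithms look at a parent only through its end point. For each entry it is therefore enough to store $\xi_t^i$ and the running sum $h_t(\chi_t^i)$. The paths themselves need to be kept only if one wants to output a path.

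\paragraph{The statistics.}
Set $\beta_0^i=0$. For $t\ge1$, Algorithm~\ref{alg:stat} performs a \PARIS\ update with two backward draws per particle. A draw scans the previous list in increasing order, and only among the entries beyond position $N$, which never serve as parents. If the scan cannot be completed, the particle uses its own path. The shared sequence of uniform variables caps the total work.

\begin{algorithm}[ht]
\DontPrintSemicolon
draw $\lceil12N/\eps\rceil$ uniform variables and cut the sequence into \emph{runs} after every value that is at most $\eps$ (the last run may be incomplete, and later runs are empty)\;
\For{$i=1,\dots,L_t$ and $a=1,2$}{
draw $S$ uniformly in $\iv{N+1}{2N}$, and let $U_0,U_1,\dots$ be run number $2(i-1)+a$\;
let $J$ be the first $j\ge S$ such that $U_{j-S}\le q_{t-1}(\xi_{t-1}^j,\xi_t^i)$\;
if the run or the previous list ends before $J$ is found, set $V^{i,a}\gets h_t(\chi_t^i)$\;
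otherwise set $V^{i,a}\gets\beta_{t-1}^J+\tilde h_{t-1}(\xi_{t-1}^J,\xi_t^i)$\;
}
set $\beta_t^i\gets(V^{i,1}+V^{i,2})/2$ for $i\le L_t$\;
\caption{The statistics at time $t\ge1$}\label{alg:stat}
\end{algorithm}

Finally, with probability $(L_t\wedge N)/N$ the algorithm reports
\[
\hat h_t=\frac1{L_t\wedge N}\sum_{i=1}^{L_t\wedge N}\beta_t^i ,
\]
and otherwise it declines to answer at time $t$. Let $\mathcal R_t$ be the event that it reports, and put $\hat h_t=0$ outside $\mathcal R_t$.

\subsection{Main results}

We count as one operation a draw from $\lambda_s$ or from the uniform law, an evaluation of $g_s$, $m_s$ or $\tilde h_s$, or an arithmetic operation. Memory is the number of stored states and real numbers. Put
\[
\kappa_N=2\ell^2\exp(-\eps N/16).
\]

\begin{theorem}\label{thm:main}
Under Assumption A, the following hold for all $N\ge1$ and $t\ge1$.
\begin{enumerate}[label=(\roman*)]
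\item On every run, each step uses at most $C\rho^8(\log\rho)^4N$ operations and units of memory. The function $g_t$ is evaluated only at step $t$.
\item The list at time $t$ is exact. In particular $\Law(\chi_t^1\mid L_t\ge1)=\eta_{0:t}$. Moreover
\[
\E[\hat h_t\mid\mathcal R_t]=\eta_{0:t}h_t .
\]
\item $\prob(\mathcal R_t)\ge1-(t+1)\kappa_N$, and $\|\Law(\xi_t^{1:N})-\eta_t^{\otimes N}\|_{\mathrm{TV}}\le(t+1)\kappa_N$.
\item If $(t+1)^2N\kappa_N\le1/2$, then
\[
\Var(\hat h_t\mid\mathcal R_t)\le57\,\eps^{-3}H^2\,\frac tN .
\]
\end{enumerate}
\end{theorem}

The condition in (iv) holds as soon as $N\ge C\eps^{-1}\log(t/\eps)$. The identities in (ii) have no error term. The number of particles affects only the variance and the probability of getting an answer.

For unbounded horizons we stagger independent copies of the algorithm. For $j\ge0$, copy $j$ runs from time $jN$ to time $(j+2)N$ on the model restarted at $jN$, and produces estimates $\hat h_t^{(j)}$ of $\pi_{jN,t}(\sum_{s=jN}^{t-1}\tilde h_s)$. At most three copies are active at once. Define $\check h_t=\hat h_t^{(0)}$ for $t\le2N$, and
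\[
\check h_t=\check h_{(j+1)N}+\hat h_t^{(j)}-\hat h_{(j+1)N}^{(j)}\qquad\text{for }(j+1)N<t\le(j+2)N,\quad j\ge1 .
\]
Let $\check\xi_t^{1:N}$ be the first $N$ end points of the copy used at time $t$. This estimator always answers.

\begin{theorem}\label{thm:uniform}
Under Assumption A, the staggered algorithm satisfies Theorem~\ref{thm:main}(i), and for all $N\ge1$ and $t\ge1$,
\begin{gather*}
|\E\check h_t-\eta_{0:t}h_t|\le CN\kappa_NHt,\qquad
\Var(\check h_t)\le C(\eps^{-3}+N^3\kappa_N)H^2\frac tN,\\
\|\Law(\check\xi_t^{1:N})-\eta_t^{\otimes N}\|_{\mathrm{TV}}\le4N\kappa_N .
\end{gather*}
\end{theorem}

The last bound concerns all $N$ particles jointly. Classical propagation of chaos concerns $o(N)$ of them and has a polynomial rate \citep{DM04}.

The next result shows that the exponential terms cannot be avoided. It applies to every randomised algorithm, with unlimited memory and computation and with full knowledge of the dynamics.

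\begin{theorem}\label{thm:lower}
Let $0<\tlo<\thi$, let $B,t\ge1$ be integers, and put
\[
\Delta=\left(\frac{\thi-\tlo}{2\rme(\thi+\tlo)}\right)^{B+1}.
\]
There are a finite family of models satisfying Assumption A, differing only in their likelihoods, and an additive functional with $H=1$, such that the following hold for every algorithm that accesses each $g_s$ through at most $B$ adaptively chosen evaluations.
\begin{enumerate}[label=(\roman*)]
\item If it always reports an integrable estimate of $\eta_{0:t}h_t$, its absolute bias is at least $t\Delta/2$ on some model.
\item If it reports an estimate with probability at least $1/2$ on every model, its conditional mean-squared error is at least $t^2\Delta^2/16-t/4$ on some model.
\item If on every model it reports a path with probability at least $p$, and the conditional law of this path is $\eta_{0:t}$, then $p\le2\exp(-t\Delta^2/2)$.
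\end{enumerate}
\end{theorem}

\begin{remark}
Fix the constants of Assumption A, with $\tlo<\thi$. By Theorems~\ref{thm:uniform} and~\ref{thm:lower}, the smallest worst-case bias with a large budget $B$ per observation is $t\rme^{-\Theta(B)}$, uniformly in $t$. It is attained in one pass and with variance $O(t/B)$, so further passes over the data can improve only the constant in the exponent. By Theorems~\ref{thm:main} and~\ref{thm:lower}, a budget of order $\log t$ per observation is necessary and sufficient to obtain an exact draw from $\eta_{0:t}$ with probability $1/2$.
\end{remark}

\section{Parameter learning with spliced \PARIS}\label{sec:learning}

Let the model depend on $\theta\in\mathbb R^d$, and let $V(\theta)$ be the log-likelihood of the observations up to time $t$. We assume Fisher's identity $\nabla V(\theta)=\eta_{0:t,\theta}h_{t,\theta}$, where the complete-data score $h_{t,\theta}$ has the form \eqref{eq:add}. Suppose that the $k$th coordinate of each of its terms is bounded by $H_k$, and put $H^2=\sum_kH_k^2$. Consider the score ascent
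\[
\theta_{i+1}=\theta_i+\gamma\,\hat h_t(\theta_i),
\]
where $\hat h_t(\theta_i)$ comes from a fresh run of spliced \PARIS\ at $\theta_i$. If the run declines to answer, the parameter does not move.

\begin{theorem}\label{thm:learn}
Suppose that Assumption A holds uniformly in $\theta$, that $\nabla V$ is $L^V$-Lipschitz, that $V\le V^\ast$, and that $(t+1)^2N\kappa_N\le1/2$. Then, for $n\ge1$ and $\gamma=1/(L^V\sqrt n)$,
\[
\frac1n\sum_{i=0}^{n-1}\E\|\nabla V(\theta_i)\|^2\le\frac{4L^V\{V^\ast-V(\theta_0)\}+114\,\eps^{-3}H^2t/N}{\sqrt n}.
\]
\end{theorem}

There is no bias term, because declining to answer only multiplies the mean step by a positive scalar. With $N$ of order $\log t$, an iteration takes $O(t\log t)$ operations on every run and $O(\log t)$ working memory. In comparison, Theorem~2 of \citet{CJLMO23} needs order $t^2$ operations per iteration and Lipschitz continuity of the Gibbs kernel in $\theta$. The unbiased scores of \citet{KLSV23} have expected cost $O(t\log t)$ and need memory of order $t$.

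\section{Conclusion}

Under strong mixing, one pass over the data and a fixed budget per observation are enough for exact smoothing over exponentially long horizons, with a variance of the same order as that of \PARIS. If an answer is required at all times, the optimal bias is exponentially small in the budget and is attained online.

The algorithm needs valid mixing constants as input. Its cost per particle is polynomial in these constants but much larger than that of \PARIS, and we make no claim about its numerical performance. The constants in the exponents of our upper and lower bounds do not match. We do not know whether the uniform lower bound on the transition density can be replaced by a drift condition.

\appendix

\section{Spliced \PARIS}

\subsection{Restarted models}\label{app:restart}

For $r<s\le t$, the definition of $\pi_{r,t}$ gives
\begin{equation}\label{eq:fact}
\pi_{r,t}(\rmd x_{r:t})=c_{r,s,t}^{-1}\,\pi_{r,s-1}(\rmd x_{r:s-1})\,q_{s-1}(x_{s-1},x_s)\,\pi_{s,t}(\rmd x_{s:t}),\qquad c_{r,s,t}\in[\eps,1].
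\end{equation}
Thus $\pi_{r,t}$ is the law of a Markov chain, and the conditional law of $x_{s:t}$ given $x_{r:s-1}$ is
\begin{equation}\label{eq:fwd}
\frac{q_{s-1}(x_{s-1},x_s)\,\pi_{s,t}(\rmd x_{s:t})}{\int q_{s-1}(x_{s-1},z_s)\,\pi_{s,t}(\rmd z_{s:t})}\ \ge\ \eps\,\pi_{s,t}(\rmd x_{s:t}).
\end{equation}
This law does not depend on $r$. Likewise, the conditional law of $x_{r:s-1}$ given $x_{s:t}$ does not depend on $t$ and is at least $\eps\pi_{r,s-1}$. Both the forward and the backward transitions therefore contract total variation by a factor $1-\eps$.

In particular, \eqref{eq:b} gives $\osc(b_t)\le(1-\eps)\osc(b_{t-1})+2H$. Hence, for all $t$ and $x'$,
\begin{equation}\label{eq:osc}
\osc(b_t)\le2H/\eps,\qquad\osc\big(b_t+\tilde h_t(\cdot,x')\big)\le3H/\eps .
\end{equation}
We also use the Chernoff bound in the following form: a binomial variable with mean at least $\mu$ is less than $\mu/2$ with probability at most $\rme^{-\mu/8}$.

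\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on four propositions, which are proved in Appendix~\ref{app:inter}. The first concerns the reserve.

\begin{proposition}\label{prop:reserve}
The reserves at different times are independent. Each is full with probability at least $1-\ell(\ell+1)\rme^{-N}$. Given that the reserve at time $t$ is full, its segments are independent, and those with index $r$ have law $\pi_{r,t}$.
\end{proposition}

Taking unused segments from a full reserve is therefore the same, in law, as drawing fresh ones. For $t\ge\ell$, define the \emph{family} of a path $\chi$ indexed by $\iv0{t-\ell}$ as the sequence $Y^1,\dots,Y^D$ that Algorithm~\ref{alg:list} appends for the parent $\chi$ when it has unlimited fresh segments and no cap on the length. If the join is rejected, then $D=0$.

\begin{proposition}\label{prop:list}
Let $t\ge\ell$.
\begin{enumerate}[label=(\alph*)]
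\item If $\chi\sim\eta_{0:t-\ell}$, its family is an exact list at time $t$, and $\prob(D\ge d)\ge\eps(1-\eps/24)^{d-1}$ for all $d\ge1$.
\item Generate the families of the entries of an exact list at time $t-\ell$, using independent auxiliary variables. Their concatenation, in order, is an exact list at time $t$.
\end{enumerate}
\end{proposition}

By induction, all the lists of the algorithm are exact. Indeed, this is clear for $t<\ell$, and exactness survives both truncation and emptying the list on an independent event. Note also that the statistics never influence the lists. The lists thus form $\ell$ \emph{independent chains}, one for each residue of $t$ modulo $\ell$.

For the third proposition, define
\[
\mathcal H_t=\sigma\big(\xi_s^{1:N}:\ s\ge0,\ t-\ell<s<t\big),\qquad\mathcal F_t^i=\mathcal H_t\vee\sigma(\xi_t^{1:i}).
\]
The $\sigma$-field $\mathcal H_t$ involves only the other chains, so it is independent of the list at time $t$.

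\begin{proposition}\label{prop:stat}
For all $t\ge0$ and $i\ge1$, $\E[\beta_t^i\mid\mathcal F_t^i]=b_t(\xi_t^i)$ on $\{L_t\ge i\}$.
\end{proposition}

The last proposition compares the algorithm with a system that has no budget.

\begin{proposition}\label{prop:ideal}
For $t\ge1$ there exist, on an extension of the probability space, variables $\bar\xi_t^{1:N}\sim\eta_t^{\otimes N}$ and $\bar h_t$, and an event $\Omega_t$, with the following properties. First, $\prob(\Omega_t)\ge1-(t+1)\kappa_N$. Second, on $\Omega_t$ we have $L_t=3N$, $\xi_t^{1:N}=\bar\xi_t^{1:N}$ and $\hat h_t=\bar h_t$. Third,
\[
\E[(\bar h_t-\eta_{0:t}h_t)^2]\le28\,\eps^{-3}H^2t/N .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A step creates at most $\ell^2$ stocks, at a cost of $O(NK\thi/\tlo)$ each. It makes at most $22N\ell$ attempts, at a cost of $O(\ell K^2)$ each. The list costs $O(N\ell)$ and the statistics cost $O(N/\eps)$. At any time the algorithm holds at most $\ell^3$ stocks of $22NK$ points, one reserve and $\ell+1$ lists. Since $\ell=O(\eps^{-1}\log\eps^{-1})$ and $K=O(\ell\eps^{-2})$, all these quantities are $O(\rho^8(\log\rho)^4N)$.

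(ii) Exactness of the list was shown above. Together with Proposition~\ref{prop:stat}, it gives $\E[\one\{L_t\ge i\}\beta_t^i]=\prob(L_t\ge i)\,\eta_tb_t$. By the reporting rule,
\[
\E[\one_{\mathcal R_t}\hat h_t]=\frac1N\sum_{i=1}^N\E[\one\{L_t\ge i\}\beta_t^i]=\frac{\E[L_t\wedge N]}N\,\eta_tb_t=\prob(\mathcal R_t)\,\eta_{0:t}h_t .
\]

(iii) This follows from Proposition~\ref{prop:ideal}, since the algorithm always reports on $\Omega_t$.

(iv) By induction $|\beta_t^i|\le tH$, so Proposition~\ref{prop:ideal} gives
\begin{equation}\label{eq:mse}
\E[(\hat h_t-\eta_{0:t}h_t)^2]\le28\,\eps^{-3}H^2t/N+4H^2t^2(t+1)\kappa_N .
\end{equation}
Under the stated condition, the last term is at most $2H^2t/N$ and $\prob(\mathcal R_t)\ge1/2$. The conditional variance is thus at most $(56\eps^{-3}+4)H^2t/N$. We conclude using $\eps^{-3}\ge8$.
\end{proof}

\subsection{Proofs of intermediate results}\label{app:inter}

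\subsubsection{Proof of Proposition~\ref{prop:reserve}}

\begin{lemma}\label{lem:segment}
In Algorithm~\ref{alg:segment}, $1\le W/W_{-I}\le\rme$ for every $I$. An attempt succeeds with probability at least $1/\rme$, and given success its output has law $\pi_{r,t}$.
\end{lemma}

\begin{proof}
Delete the points of $\zeta^I$ from the grid and restore them one at a time. When $\zeta_s^{I_s}$ is restored, consider a path through it. Replacing this point by any of the other $K-1$ points at time $s$ changes at most two factors of the weight, so the original weight is at most $\eps^{-2}$ times the new one. Distinct paths through $\zeta_s^{I_s}$ have disjoint sets of replacements. The total weight therefore grows by a factor of at most $1+\eps^{-2}/(K-1)\le1+1/\ell$. At most $\ell$ points are restored, which proves the bounds on $W/W_{-I}$ and on the probability of success.

For each fixed $I$, the variable $W_{-I}$ is independent of $\zeta^I$. Hence, for bounded $F$,
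\[
\E[\one_{\text{success}}F(\text{output})]=\sum_I\E\left[\frac{w(I)}W\,\frac W{\rme W_{-I}}\,F(\zeta^I)\right]=\frac1\rme\sum_I\E[w(I)F(\zeta^I)]\,\E[W_{-I}^{-1}].
\]
Since $\E[w(I)F(\zeta^I)]=\E[w(I)]\,\pi_{r,t}F$, the right-hand side is a constant multiple of $\pi_{r,t}F$.
\end{proof}

Different pairs $(r,t)$ use separate random variables. In a stock, given which proposals are accepted, the accepted points are independent with law $\nu_s$. Their mean number is at least $44NK$, so the stock is incomplete with probability at most $\rme^{-N}$.

Given that the stocks are complete, the attempts are independent and identically distributed. By Lemma~\ref{lem:segment}, given also which attempts succeed, their outputs are independent with law $\pi_{r,t}$. The mean number of successes is at least $22N/\rme\ge8N$, so there are fewer than $4N$ with probability at most $\rme^{-N}$. A union bound over at most $\ell$ values of $r$, each with at most $\ell$ stocks, completes the proof. \qed

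\subsubsection{Proof of Proposition~\ref{prop:list}}

The following lemma is the core of the construction.

\begin{lemma}\label{lem:splice}
Let $X\sim\eta_{0:t}$ and $X'=\mathsf{Splice}(X)$, computed with fresh segments. Then $\prob(X'=\dagger)=(1-\eps)^\ell$. Given $\{X'\ne\dagger\}$ and $X_t$, the path $X'$ has law $\eta_{0:t}$.
\end{lemma}

\begin{proof}
For every $r\in\iv{t-\ell+1}t$, draw in advance a segment $Z^r\sim\pi_{r,t}$ and a uniform variable $U_r$, and put
\[
A_r=\left\{U_r\le\eps\,\frac{q_{r-1}(X_{r-1},Z_r^r)}{q_{r-1}(X_{r-1},X_r)}\right\}.
\]
The threshold is at most one because $\eps\le q_{r-1}\le1$. The splice takes place at the largest $r$ for which $A_r$ occurs. Call this index $R$.

Condition on $X_{0:r-1}$ and on $(Z^{r'},U_{r'})$ for $r'<r$. These variables determine the events $A_{r'}$ for $r'<r$. By \eqref{eq:fwd}, the conditional probability of $A_r$ is
\[
\iint\frac{q_{r-1}(X_{r-1},x_r)\,\pi_{r,t}(\rmd x)}{\int q_{r-1}(X_{r-1},y_r)\,\pi_{r,t}(\rmd y)}\ \eps\,\frac{q_{r-1}(X_{r-1},z_r)}{q_{r-1}(X_{r-1},x_r)}\,\pi_{r,t}(\rmd z)=\eps .
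\]
The events $A_r$ are thus independent, each with probability $\eps$, which proves the first claim.

Given $X=x$, the probability that no $A_{r'}$ with $r'>r$ occurs is a function $v_r(x_{r:t})$ of $x_{r:t}$ alone. For bounded $f$ and $F$, use \eqref{eq:fact} at the cut $r$. The factor $q_{r-1}(x_{r-1},x_r)$ cancels against the denominator of the threshold, and we obtain
\begin{align*}
&\E[\one\{R=r\}f(X_t)F(X')]\\
&\quad=\frac\eps{c_{0,r,t}}\iiint\eta_{0:r-1}(\rmd x_{0:r-1})\,\pi_{r,t}(\rmd x_{r:t})\,\pi_{r,t}(\rmd z)\,q_{r-1}(x_{r-1},z_r)\,v_r(x_{r:t})f(x_t)F(x_{0:r-1},z)\\
&\quad=\eps\left\{\int\pi_{r,t}(\rmd x_{r:t})\,v_r(x_{r:t})f(x_t)\right\}\eta_{0:t}F .
\end{align*}
The last step is \eqref{eq:fact} again, now for the path $(x_{0:r-1},z)$. Summing over $r$ proves the second claim.
\end{proof}

(a) By \eqref{eq:fact}, the join is accepted with probability $c_{0,t-\ell+1,t}\ge\eps$, and given acceptance $Y^1\sim\eta_{0:t}$. Suppose that $Y^d\sim\eta_{0:t}$ given $\{D\ge d\}$ and the first $d-1$ end points. Apply Lemma~\ref{lem:splice} under this conditioning. It shows that $Y^{d+1}\sim\eta_{0:t}$ given $\{D\ge d+1\}$ and the first $d$ end points. It also gives
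\[
\prob(D\ge d+1\mid D\ge d)=1-(1-\eps)^\ell\ge1-\eps/24 .
\]

(b) Let the parents be $\chi^{1:L}$, with end points $\xi^i$ and family sizes $D_i$. Fix $c\ge1$. The event that the concatenation has a $c$th entry is the disjoint union, over $i\ge1$ and $1\le d\le c$, of
\[
E_{i,d}=\{L\ge i,\ D_1+\dots+D_{i-1}=c-d,\ D_i\ge d\}.
\]
On $E_{i,d}$, this entry is the $d$th member of family $i$.

Let $\mathcal G_i$ be generated by $\xi^{1:i-1}$ and the auxiliary variables of the first $i-1$ families. Joining and splicing use a parent only through its end point. The sizes and end points of these families are therefore $\mathcal G_i$-measurable. By exactness of the parent list, $\chi^i\sim\eta_{0:t-\ell}$ given $\mathcal G_i$ and $\{L\ge i\}$. Part (a), applied under this conditioning, yields
\[
\E[\one_{E_{i,d}}\,G\,F(\text{$c$th entry})]=\E[\one_{E_{i,d}}\,G]\ \eta_{0:t}F
\]
for every bounded $F$ and every bounded function $G$ of the first $c-1$ new end points. Summing over $(i,d)$ completes the proof. \qed

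\subsubsection{Proof of Proposition~\ref{prop:stat}}

The claim is trivial for $t=0$. Assume it at time $t-1$. Fix $i$ and $a$, work on $\{L_t\ge i\}$, and write $x'=\xi_t^i$. It suffices to show that $V^{i,a}-b_t(x')$ has conditional mean zero given $\mathcal F_t^i$. We split according to the outcome of the scan.

\emph{The scan stops at a given $j>N$.} Extend the sequence of uniform variables in Algorithm~\ref{alg:stat} to an infinite one. Let $\mathcal G$ be generated by $\mathcal F_{t-1}^N$ and the following variables of step $t$: the reserve, the auxiliary variables of Algorithms~\ref{alg:splice} and~\ref{alg:list}, the starting index $S$, and the runs preceding the run of this draw. These variables of step $t$ are independent of all earlier lists and statistics.

We have $\mathcal F_t^i\subset\mathcal G$. Indeed $\mathcal H_t\subset\mathcal F_{t-1}^N$, and the new end points depend on the past only through $\xi_{t-\ell}^{1:N}$, which is $\mathcal H_{t-1}$-measurable. (For $t<\ell$ they do not depend on the past at all.) The number of uniform variables still available within the budget is also $\mathcal G$-measurable. From the start of the current run onwards, the variables $U_0,U_1,\dots$ are independent and uniform, and independent of $\mathcal G$ and of all earlier lists and statistics. Since $q_{t-1}\ge\eps$, a scan never needs to go beyond the end of a complete run.

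Let $E_j$ be the event that the scan tests entry $j$. It is the intersection of $\{L_{t-1}\ge j\}$ with an event determined by $\mathcal G$, $\xi_{t-1}^{1:j-1}$ and $U_{0:j-S-1}$. We integrate out three variables in turn.
\begin{itemize}[nosep]
\item Integrating $U_{j-S}$ gives the factor $q_{t-1}(\xi_{t-1}^j,x')$.
\item Since $j>N$, we have $\mathcal F_{t-1}^N\subset\mathcal F_{t-1}^j$. The induction hypothesis then allows us to replace $\beta_{t-1}^j$ by $b_{t-1}(\xi_{t-1}^j)$.
\item The list at time $t-1$ is exact and independent of $\mathcal H_{t-1}$. So $\xi_{t-1}^j\sim\eta_{t-1}$ given $\{L_{t-1}\ge j\}$ and $\mathcal F_{t-1}^{j-1}$, which contains $\mathcal F_{t-1}^N$.
\end{itemize}
Therefore
\begin{multline*}
\E\big[\one\{J=j\}\{V^{i,a}-b_t(x')\}\mid\mathcal G\big]\\
=\prob(E_j\mid\mathcal G)\int\eta_{t-1}(\rmd x)\,q_{t-1}(x,x')\{b_{t-1}(x)+\tilde h_{t-1}(x,x')-b_t(x')\},
\end{multline*}
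and the integral vanishes by \eqref{eq:b}.

\emph{The scan fails.} This event is determined by $x'$, the end points at time $t-1$, and the uniform variables and starting index drawn in Algorithm~\ref{alg:stat}. Apart from $x'$, these variables and $\mathcal H_t$ are jointly independent of the list at time $t$, because they involve only other chains and fresh randomness. Condition on all of them and on $\xi_t^{1:i}$. By exactness, $h_t(\chi_t^i)$ then has mean $b_t(x')$. Hence this case also contributes zero. \qed

\subsubsection{Proof of Proposition~\ref{prop:ideal}}

\paragraph{The ideal system.}
We define infinite lists using unlimited supplies of independent segments. For $s<\ell$, the ideal list is an independent sample from $\eta_{0:s}$. For $s\ge\ell$, take as parents the first $N$ entries of the ideal list at time $s-\ell$, followed by infinitely many fresh independent paths from $\eta_{0:s-\ell}$, and concatenate their families. By Proposition~\ref{prop:list} the ideal lists are exact and infinite. The end points $\bar\xi_s^i$, $i\ge1$, are therefore independent with law $\eta_s$.

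Call $\bar\xi_s^{1:N}$ the \emph{head} and $(\bar\xi_s^i)_{i>N}$ the \emph{tail} at time $s$. The end points at time $s$ are a function of the head at time $s-\ell$ and of fresh variables, and each head is independent of its own tail. By induction along a chain, the head at time $s$ and the tails at times $s,s-\ell,\dots$ are mutually independent. Since the chains are independent, \emph{the head at time $t$ and the tails at times $0,\dots,t-1$ are mutually independent}.

Define the ideal statistics $\bar\beta_s^i$ by Algorithm~\ref{alg:stat} with an infinite sequence of uniform variables. No scan fails. The runs are independent and identically distributed, so we may regard each draw as having its own sequence of uniform variables. Put $\bar h_t=N^{-1}\sum_{i\le N}\bar\beta_t^i$.

\paragraph{Coupling.}
By Proposition~\ref{prop:reserve} we may let each full reserve consist of the first $4N$ elements of the ideal supplies. We use the same auxiliary variables in both systems. Let $\Omega_t$ be the event that, for all $s\le t$:
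\begin{enumerate}[label=(\alph*),nosep]
\item the reserve at time $s$ is full;
\item if $s\ge\ell$, the first $N$ ideal families contain at least $3N$ paths;
\item if $s\ge1$, the first $6N$ runs are completed within the first $\lceil12N/\eps\rceil$ uniform variables, and each has length at most $N$.
\end{enumerate}
On $\Omega_t$, induction on $s$ shows that the actual list consists of the first $3N$ ideal entries. By (c), the scans of these entries stop at indices at most $3N$, so the statistics agree as well.

We next bound the probability that (b) fails. The first $N$ ideal families have independent sizes, because their parents have independent end points. By Proposition~\ref{prop:list}(a), each has size at least $\lceil12/\eps\rceil$ with probability at least
\[
\eps\left(1-\frac{12}\eps\cdot\frac\eps{24}\right)=\frac\eps2 .
\]
It suffices that $\eps N/4$ families have this size, so (b) fails with probability at most $\rme^{-\eps N/16}$.

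Condition (c) fails with probability at most $\rme^{-N}+6N\rme^{-\eps N}$. Moreover $6N\rme^{-15\eps N/16}\le3/\eps\le\ell$. Adding the bound for (a), the probability of a failure at time $s$ is at most
\[
(\ell^2+2\ell+2)\,\rme^{-\eps N/16}\le\kappa_N .
\]
Hence $\prob(\Omega_t)\ge1-(t+1)\kappa_N$.

\paragraph{A martingale decomposition.}
Let $J_s^{i,a}$ be the ideal backward indices at time $s$, and put
\[
u_s^{i,a}=b_{s-1}(\bar\xi_{s-1}^{J})+\tilde h_{s-1}(\bar\xi_{s-1}^{J},\bar\xi_s^i)-b_s(\bar\xi_s^i),\qquad J=J_s^{i,a}.
\]
Define probability vectors backwards in time by
\[
p_t^i=\frac{\one\{i\le N\}}N,\qquad p_{s-1}^j=\frac12\sum_{i,a}p_s^i\,\one\{J_s^{i,a}=j\}.
\]
For $s<t$, the vector $p_s$ has finite support, contained in the tail. Unrolling the recursion for $\bar\beta$ gives
\begin{equation}\label{eq:mart}
\bar h_t-\eta_{0:t}h_t=\frac1N\sum_{i=1}^N\{b_t(\bar\xi_t^i)-\eta_tb_t\}+\sum_{s=1}^tT_s,\qquad T_s=\frac12\sum_{i,a}p_s^iu_s^{i,a}.
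\end{equation}

Let $\mathcal B_s$ be generated by the head at time $t$, the tails at times $s,\dots,t-1$, and the starting indices and uniform variables of the scans at times $s+1,\dots,t$. Then $p_s$ is $\mathcal B_s$-measurable and $T_s$ is $\mathcal B_{s-1}$-measurable. Below we consider only draws $(i,a)$ with $p_s^i>0$.

Given $\mathcal B_s$, the tail at time $s-1$ is an independent sample from $\eta_{t-1}$. Each scan is thus an ordinary rejection sampler, and \eqref{eq:b} gives $\E[u_s^{i,a}\mid\mathcal B_s]=0$. It follows that the $t+1$ terms in \eqref{eq:mart} are orthogonal. By \eqref{eq:osc}, given $\mathcal B_s$ each $u_s^{i,a}$ takes its values in an interval that contains zero and has length at most $\Gamma=3H/\eps$.

\paragraph{The weights.}
Every test succeeds with probability at least $\eps$, and the starting index is uniform on $N$ values. Given all the end points, the scans are independent, and each stops at a prescribed index with probability at most
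\[
\frac1N\sum_{d\ge0}(1-\eps)^d=\frac1{\eps N}.
\]
Expanding the square and separating equal from distinct draws gives
\[
\E\sum_j(p_{s-1}^j)^2\le\frac12\,\E\sum_i(p_s^i)^2+\frac1{\eps N}.
\]
Since $\sum_i(p_t^i)^2=1/N$, we obtain $\E\sum_i(p_s^i)^2\le2/(\eps N)$ for all $s$.

\paragraph{The covariances.}
Condition on $\mathcal B_s$ and consider two distinct draws at time $s$, with values $u$ and $u'$. The first scan inspects an interval $\mathcal I$ of indices, and $\E|\mathcal I|\le1/\eps$. Replace the points indexed by $\mathcal I$ with fresh draws from $\eta_{s-1}$. Let $u''$ be the value of the second scan on the modified tail, using the same starting index and uniform variables.

Given everything the first scan has seen, the modified tail is an independent sample from $\eta_{s-1}$. Hence $\E[uu'']=0$. Moreover $u'=u''$ unless the second scan enters $\mathcal I$. To do so, it must start in $\mathcal I$, or start $d\ge1$ places before $\mathcal I$ and reject $d$ times. This has probability at most $(\E|\mathcal I|+1/\eps)/N$. Thus
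\[
|\E[uu']|=|\E[u(u'-u'')]|\le\frac{2\Gamma^2}{\eps N}.
\]
Combining this with the bound on the weights,
\[
\E T_s^2\le\frac{\Gamma^2}2\,\E\sum_i(p_s^i)^2+\frac{2\Gamma^2}{\eps N}\le\frac{3\Gamma^2}{\eps N}=\frac{27H^2}{\eps^3N}.
\]
By \eqref{eq:osc}, the first term of \eqref{eq:mart} has second moment at most $H^2/(\eps^2N)$. Summing the $t+1$ terms completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

The bound on the budget is immediate. Every restarted model satisfies Assumption A, so Theorem~\ref{thm:main} and \eqref{eq:mse} apply to each copy. Consider a copy that has run for $d\le2N$ steps. Its estimate is zero when it declines to answer, so its absolute bias for its own target is at most $dH\cdot3N\kappa_N$. By \eqref{eq:mse}, its variance is at most $C(\eps^{-3}+N^3\kappa_N)H^2d/N$. Together with Theorem~\ref{thm:main}(iii), this proves the result for $t\le2N$.

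For $t>2N$, the estimator $\check h_t$ is a sum of at most $t/N$ independent terms, one per copy. Each term is an estimate, or a difference of two estimates, from that copy. This gives the variance bound. It also shows that the bias relative to the sum of the restarted targets is at most $CN\kappa_NHt$.

It remains to bound the error caused by each restart. Let $j\ge1$, $r=jN$, $u=r+N$ and $u<v\le u+N$, and write $h_{r,v}=\sum_{s=r}^{v-1}\tilde h_s$. The error is
\[
e=(\eta_{0:v}h_v-\eta_{0:u}h_u)-(\pi_{r,v}h_{r,v}-\pi_{r,u}h_{r,u}).
\]
The forward and backward contractions of Appendix~\ref{app:restart} give, respectively,
\begin{align*}
|\eta_{0:w}\tilde h_s-\pi_{r,w}\tilde h_s|&\le2H(1-\eps)^{s-r}&&\text{for }w\in\{u,v\},\ r\le s<w,\\
|\pi_{r',v}\tilde h_s-\pi_{r',u}\tilde h_s|&\le2H(1-\eps)^{u-s-1}&&\text{for }r'\in\{0,r\},\ r'\le s<u .
\end{align*}
Use the first bound for the terms with $s\ge r+N/2$ and the second for the others. Summing four geometric series yields
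\[
|e|\le8H\eps^{-1}(1-\eps)^{N/2-1}\le8H\kappa_N .
\]
The true increments $\eta_{0:v}h_v-\eta_{0:u}h_u$ telescope, and there are at most $t/N$ restarts. This proves the bias bound.

Finally, the copy used at a time $t>2N$ started at some $r<t-N$. By the forward contraction, the last marginal of $\pi_{r,t}$ is within $(1-\eps)^N$ of $\eta_t$. Theorem~\ref{thm:main}(iii) then gives
\[
\|\Law(\check\xi_t^{1:N})-\eta_t^{\otimes N}\|_{\mathrm{TV}}\le(2N+1)\kappa_N+N(1-\eps)^N\le4N\kappa_N .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the parity argument behind degree lower bounds in query complexity \citep[see][]{NS94}. Let $\mathsf X_s=[0,1)$, let $\lambda_s$ be Lebesgue measure, and let $m_s\equiv1$. This is allowed for any admissible constants, since a probability density with respect to $\lambda_{s+1}$ forces $\slo\le1\le\shi$. Take $\tilde h_s(x,x')=\one\{x\ge1/2\}$ and $g_t\equiv\thi$.

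Put $k=B+1$ and split $[0,1/2)$ into $k$ equal cells. For $s<t$ and $\omega_s\in\{0,1\}^k$, let $g_s$ equal $\thi$ on the cells $c$ with $\omega_{s,c}=1$, and $\tlo$ everywhere else. Under $\eta_{0:t}$ the states are independent, and
\[
\eta_{0:t}\tilde h_s=\frac A{2(A+|\omega_s|)},\qquad A=\frac{2k\tlo}{\thi-\tlo},
\]
where $|\omega_s|$ is the number of ones in $\omega_s$.

Under the prior $\prob_+$, let the $\omega_s$ be independent and uniform among the strings of even parity. Define $\prob_-$ in the same way with odd parity. Under either prior, any $k-1$ bits of each string are independent and fair. The algorithm sees at most $k-1$ bits of each string. By induction on its queries, \emph{its output has the same law under $\prob_+$ and $\prob_-$}.

Let $\mu_\pm$ be the prior mean of $\eta_{0:t}\tilde h_s$. Using
\[
\sum_{j=0}^k\binom kj\frac{(-1)^j}{A+j}=\int_0^1u^{A-1}(1-u)^k\,\rmd u=\frac{k!}{A(A+1)\cdots(A+k)}
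\]
and $k!\ge(k/\rme)^k$, we obtain
\[
\mu_+-\mu_-=2^{-k}\prod_{j=1}^k\frac j{A+j}\ge\left(\frac k{2\rme(A+k)}\right)^k=\Delta .
\]

(i) The mean output is the same under the two priors, while the mean targets differ by at least $t\Delta$. Some model therefore has absolute bias at least $t\Delta/2$.

(ii) Let $\mathcal R$ be the event of reporting, let $\hat h$ be the estimate, and let $v$ bound the conditional mean-squared error on all models. Under either prior, $\eta_{0:t}h_t$ has variance at most $t/4$. Hence
\[
\E_\pm[\one_{\mathcal R}(\hat h-t\mu_\pm)^2]\le2v+t/2 .
\]
Add these two inequalities. The output laws agree, and $(\hat h-t\mu_+)^2+(\hat h-t\mu_-)^2\ge t^2\Delta^2/2$. Since $\mathcal R$ has probability at least $1/2$, we get $4v+t\ge t^2\Delta^2/4$.

(iii) Draw a model from $\prob_\pm$ and then a path from its smoothing distribution. The value of $h_t$ on this path is binomial with parameters $t$ and $\mu_\pm$. Put $\vartheta=t(\mu_++\mu_-)/2$. Since the reported path is exact, Hoeffding's inequality gives
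\[
\prob_+(\mathcal R,\ h_t\le\vartheta)\le\rme^{-t\Delta^2/2},\qquad\prob_-(\mathcal R,\ h_t>\vartheta)\le\rme^{-t\Delta^2/2}.
\]
The output laws agree, so the two left-hand sides add up to $\prob_+(\mathcal R)\ge p$. \qed

\section{Proof of Theorem~\ref{thm:learn}}

We follow the usual argument for nonconvex stochastic gradient methods \citep{GL13}. Let $p_i$ be the probability that the run at $\theta_i$ reports, and put $\sigma^2=57\eps^{-3}H^2t/N$. The random choices of the algorithm do not depend on the functional, so Theorem~\ref{thm:main} applies to all coordinates with the same event $\mathcal R_t$. Thus $p_i\in[1/2,1]$, and a reported estimate has mean $\nabla V(\theta_i)$ and total variance at most $\sigma^2$. By smoothness and $\gamma L^V\le1$,
\begin{align*}
\E[V(\theta_{i+1})\mid\theta_i]-V(\theta_i)
&\ge p_i\left\{\gamma\|\nabla V(\theta_i)\|^2-\frac{L^V\gamma^2}2\big(\|\nabla V(\theta_i)\|^2+\sigma^2\big)\right\}\\
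&\ge\frac\gamma4\|\nabla V(\theta_i)\|^2-\frac{L^V\gamma^2\sigma^2}2 .
\end{align*}
Take expectations, sum over $i<n$, and divide by $\gamma n/4$. \qed

\end{document}
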